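# Multiclass label noise on non-compact feature spaces: the hardest pair of classes determines the rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-class classification when the training labels have passed through an unknown transition matrix. Non-parametric methods for learning this matrix usually ask the class probabilities to reach the vertices of the simplex, or to spread over its faces. Such conditions already fail for a three-class logistic model on the real line. For regular densities on $\mathbb R^d$ with exponential tails, we replace them by a condition on pairs of classes, together with a non-degeneracy condition which we prove to be generic.

Within this model we characterise identifiability. We also determine, up to logarithmic factors, the optimal rate for estimating the matrix at each individual distribution with positive noise probabilities. The rate is an explicit functional of the hardest pair of classes. It is attained by a polynomial-time spectral algorithm which needs no distributional parameters and supplies an estimate of its own error. The resulting classifier is also optimal whenever the cost of the unknown noise dominates and the margin exponent is attained.

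## 1. Introduction

Suppose that each training label is replaced, independently of the features, by a draw from an unknown transition matrix $T$. We ask when $T$ and the Bayes classifier can be learnt from the corrupted sample alone, and how quickly.

For two classes much is known. Scott et al. (2013) showed that the noise is identified if the classes are *mutually irreducible*, meaning that their likelihood ratio takes arbitrarily small and arbitrarily large values. Scott (2015) obtained rates when each class has a region to itself. Reeve and Kabán (2019) treated non-compact spaces, where the classes may separate only in the tails. They showed that the speed of this separation determines the price of the unknown noise.

With more classes, stronger conditions have been used. The usual one asks for *anchor points*, at or along which each class has probability approaching one (Blanchard and Scott, 2014; Patrini et al., 2017; Katz-Samuels et al., 2019). Its main relaxation asks the class probabilities to be *sufficiently scattered* in the simplex (Li et al., 2021).

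Neither condition suits the distributions that motivate the non-compact setting. In a logistic model with classes "low", "medium" and "high", the medium class is never close to certain. Nevertheless, every *pair* of classes separates in the tails. We show that this is generically enough. Our contributions are the following.

- We give a necessary and sufficient condition for identifiability which involves only pairs of classes (Theorem 3). It applies under a non-degeneracy assumption which holds for almost every small perturbation of any regular distribution (Theorem 1).
- We determine the optimal rate for estimating $T$ at each distribution, up to logarithmic factors (Theorems 4 and 7). It is
$$\psi_n=\max_{i\ne j}\ \max\Big\{t\in[0,1]:\ n\,\mathbb E\big[(t\,\eta_j(X)-\eta_i(X))_+^2\big]\le1\Big\},$$
where $\eta_i$ is the clean probability of class $i$. With margin exponent $\alpha$, the corresponding price in excess risk is $\psi_n^{1+\alpha}$.
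- We introduce a spectral estimator which attains this rate adaptively. Its basic guarantee holds on any feature space and for any invertible $T$, with polynomial dependence on $K$ (Theorem 6). One of its eigenvalues yields a confidence set for $T$ which is valid without any irreducibility assumption.

Section 2 describes the model, Section 3 gives the lower bound, and Section 4 gives the algorithm. Proofs not included in the text are in the appendices.

## 2. The statistical setting

Let $K\ge2$, and let $\mathbb P$ be the distribution of a triple $(X,Y,\tilde Y)\in\mathbb R^d\times[K]^2$, where $Y$ is the true label and $\tilde Y$ the corrupted label. The learner sees $n$ independent draws from the law $\mathbb P_{\rm corr}$ of $(X,\tilde Y)$.

Write $\mu$ for the law of $X$, and set $\eta_i(x)=\mathbb P[Y=i\mid X=x]$ and $\mu_i(A)=\mathbb P[X\in A,Y=i]$. The excess risk of a decision rule $\phi$ is
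$$\mathcal E(\phi)=\int\Delta_{\phi(x)}(x)\,d\mu(x),\qquad \Delta_l(x)=\max_i\eta_i(x)-\eta_l(x).$$

We use $|\cdot|$ for the Euclidean norm, $B_r(x)$ for closed balls, and $\langle x\rangle=2+|x|$. For matrices, $\|\cdot\|_1$ is the largest $\ell_1$ norm of a column, and $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. All our assumptions share one parameter $k\ge2$, and they become weaker as $k$ grows. Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $(k,K,d)$, and on $\alpha$ where it appears. They may change between occurrences.

**Assumption 1 (Class-conditional label noise).** We have $\mathbb P[\tilde Y=y\mid X,Y=j]=T_{yj}$ for an invertible matrix $T$ with $\|T^{-1}\|_2\le k$. Moreover, $T_{jj}\ge T_{yj}+1/k$ for $y\ne j$.

The last condition serves only to name the classes, and noise rates may exceed $1/2$. We write $t_j$ for the columns of $T$. The corrupted class probabilities are $\eta_{\rm corr}=T\eta$.

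**Assumption 2 (Regularity).** Each $\mu_i$ has a positive, locally Lipschitz density $p_i$ with $|\nabla\log p_i(x)|\le k\langle x\rangle$ almost everywhere. Moreover, $\eta_i(0)\ge1/k$.

We put $p=\sum_ip_i$. Assumption 2 implies
$$e^{-3k}\le p_i(z)/p_i(x)\le e^{3k}\qquad\text{whenever }|z-x|\le2/\langle x\rangle.\tag{1}$$

**Assumption 3 (Tails).** For all $t>0$ we have $\mu(|x|>t)\le ke^{-t/k}$.

The next assumption takes the place of anchor points.

**Assumption 4 (Non-degeneracy).** For all $|x|\ge k$, $0<r\le1/\langle x\rangle$ and $a\in\mathbb R^K$,
$$\sup_{z\in B_r(x)}\Big|\sum_ia_ip_i(z)\Big|\ \ge\ r^k\max_i|a_i|\,p_i(x).$$

Since $r\le1/2$, a bound with $cr^m$ in place of $r^k$ gives the assumption for a larger $k$. We use this without further comment.

Assumption 4 says that, in the tails, the class densities do not cancel locally to super-polynomial precision. In particular, likelihood ratios have no plateaus there. Label noise creates such plateaus: if $p_i/p_j$ tends rapidly to zero, then $(p_i+\varepsilon p_j)/p_j$ levels off at $\varepsilon$.

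**Definition 2.1 (Measure classes).** We let $\mathcal P_k$ be the set of distributions satisfying Assumptions 1–4, and put $\mathcal P=\bigcup_k\mathcal P_k$.

Our first result shows that Assumption 4 is generic, in the spirit of prevalence (Hunt et al., 1992). Let $\Lambda(x)$ be the distance from the first coordinate of $x$ to the nearest integer. For $\theta\in\mathbb R^K$, let $\mathbb P^\theta$ have the same $T$ as $\mathbb P$, and class densities $p_ie^{\theta_i\Lambda}$ divided by a common normalising constant.

**Theorem 1.** *Let $\mathbb P$ satisfy Assumptions 1–3. Let $\theta_0,\delta\in(0,1)$, and let $\theta$ be uniform on $[-\theta_0,\theta_0]^K$. There is $k'=k'(k,K,d,\theta_0,\delta)$ such that $\mathbb P^\theta\in\mathcal P_{k'}$ with probability at least $1-\delta$. In particular, $\mathbb P^\theta\in\mathcal P$ almost surely.*

The perturbation changes each density by a factor between $e^{-\theta_0}$ and $e^{\theta_0}$. Standard models need no perturbation.

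**Proposition 2.** *Assumptions 2–4 hold for some $k$ in both of the following cases.*

*(a) The class-conditional laws are finite mixtures of non-degenerate Gaussians, and no two classes share a component.*

*(b) The marginal satisfies Assumption 3 and has a positive, locally Lipschitz density with $|\nabla\log p|=O(\langle x\rangle)$. Moreover, $\eta_i\propto e^{f_i}$ for polynomials $f_i$ of degree at most two, no two of which differ by a constant.*

We have not assumed irreducibility. Instead we measure it.

**Definition 2.2 (Pairwise modulus).** For $i\ne j$ let
$$\psi_{ij}(n)=\max\Big\{t\in[0,1]:\ n\int(t\eta_j-\eta_i)_+^2\,d\mu\le1\Big\},\qquad\psi_n=\max_{i\ne j}\psi_{ij}(n).$$

We always have $\psi_{ij}(n)\ge n^{-1/2}$. Moreover, $\psi_{ij}(n)$ decreases to $\min\{1,\inf\eta_i/\eta_j\}$. Thus $\psi_n\to0$ exactly when every pair of classes is mutually irreducible.

The modulus is stable under bounded changes of the densities:
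$$A^{-1}\le p_l'/p_l\le A\ \text{ for all }l\quad\Longrightarrow\quad A^{-2}\le\psi_n'/\psi_n\le A^2.\tag{2}$$
Indeed, $(tp_j'-p_i')_+^2/p'\le(A^2tp_j-p_i)_+^2/p$, and the two distributions can be interchanged.

For statements about classification we also use the margin condition of Mammen and Tsybakov (1999).

**Assumption 5 (Margin).** Let $\operatorname{gap}(x)$ be the difference between the two largest entries of $\eta(x)$. For some $\alpha\ge0$ and all $\xi>0$ we have $\mu(\operatorname{gap}\le\xi)\le k\xi^\alpha$.

**Example.** The following is a three-class version of an example of Reeve and Kabán (2019). Let $\mu$ be the standard Laplace law on $\mathbb R$, let $T$ satisfy Assumption 1 with positive entries, and for $\tau>0$ let
$$\eta=\big((1-s)^2,\ 2s(1-s),\ s^2\big),\qquad s=1/(1+e^{-\tau x}).$$
This distribution lies in $\mathcal P$ by Proposition 2(b). Since $\eta_2\le1/2$, class 2 has no anchor point, even in the limit.

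For small $\varepsilon>0$, consider
$$\eta'=M\eta:=\big((1-\varepsilon^2)\eta_1,\ (1+\varepsilon)\eta_2,\ \eta_3-\varepsilon\eta_2+\varepsilon^2\eta_1\big).$$
The last entry equals $(s-\varepsilon(1-s))^2$, so $\eta'$ is a probability vector. The matrix $T'=TM^{-1}$ is stochastic, and $T'\eta'=T\eta$. Since $\det M>1$, we have $|\det T'|<|\det T|$. Hence $T$ is not even a local solution of the minimum volume problem of Li et al. (2021), and by their Theorem 1, $\eta$ is not sufficiently scattered.

All pairs of classes are also mutually irreducible under $\eta'$. Pairwise irreducibility therefore needs some accompanying condition. Here $\eta_3'/\eta_1'$ has a plateau at $-\infty$.

## 3. Minimax rates for multiclass classification with unknown label noise

We first characterise identifiability within $\mathcal P$. Every likelihood ratio must become small at a super-polynomial rate along some sequence.

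**Theorem 3.** *Let $\mathbb P\in\mathcal P$ have a transition matrix with positive entries. Then $\mathbb P$ is the only member of $\mathcal P$ with corrupted distribution $\mathbb P_{\rm corr}$ if and only if*
$$\inf_x\ \langle x\rangle^m\,\eta_i(x)/\eta_j(x)=0\qquad\text{for all }i\ne j\text{ and all }m\in\mathbb N.\tag{3}$$

Our lower bound holds at each distribution separately. For classification we require the margin exponent to be attained, in the sense that
$$\mu\big(\min_l\eta_l\ge1/k,\ \ \xi\le\Delta_j\le2\xi\big)\ge\xi^\alpha/k\qquad\text{for all }j\in[K]\text{ and }0<\xi\le1/k.\tag{4}$$

**Theorem 4.** *There is $k'=k'(k,K,d)$ with the following property. Let $\mathbb P\in\mathcal P_k$, with all entries of $T$ at least $1/k$, and let $n\in\mathbb N$. Then there is $\mathbb P'\in\mathcal P_{k'}$, with the same marginal and with $1/2\le\eta_l'/\eta_l\le2$ for all $l$, such that every estimator satisfies*
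$$\max\big\{\mathbb E\|\hat T-T\|_1,\ \mathbb E'\|\hat T-T'\|_1\big\}\ge c\,\psi_n.$$
*If (4) holds, then every classifier satisfies*
$$\max\big\{\mathbb E\,\mathcal E(\hat\phi),\ \mathbb E'\mathcal E'(\hat\phi)\big\}\ge c\,\psi_n^{1+\alpha}.$$

Thus the bound applies even to a learner who is told $\mu$, and is told every class probability at every point to within a factor of two.

The construction transfers probability $\varepsilon\eta_j$ from class $i$ to class $j$ and compensates by moving one column of $T$. The transfer has to be truncated where $\eta_i$ is too small. Only this truncation is visible in the corrupted data.

Theorem 7 will show that $\psi_n$ is attainable. It can be computed directly from the tails.

**Proposition 5.** *Suppose that the $p_l$ are positive and continuous, and that $-\log p_l(x)=E_l(x)+o(|x|^m)$ as $|x|\to\infty$. Suppose that each $E_l$ is continuous, positive away from zero, and positively homogeneous of degree $m>0$. Then*
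$$\psi_{ij}(n)=n^{-\nu_{ij}+o(1)},\qquad\nu_{ij}=\max_{|v|=1}\frac{(E_i(v)-E_j(v))_+}{2E_i(v)-\min_lE_l(v)}.$$
*For Gaussian classes with a common covariance, $\psi_{ij}(n)=\exp\big(-(D_{ij}+o(1))\sqrt{2\log n}\big)$, where $D_{ij}>0$ is the Mahalanobis distance between the two means.*

For Gaussian classes one takes $E_l(v)=v^\top\Sigma_l^{-1}v/2$. The rate is therefore polynomial exactly when every difference $\Sigma_i^{-1}-\Sigma_j^{-1}$, $i\ne j$, is indefinite.

In the Example, $(E_1,E_2,E_3)(1)=(1+2\tau,1+\tau,1)$, and the order is reversed at $-1$. Hence $\psi_n=n^{-\tau/(1+4\tau)+o(1)}$.

## 4. An adaptive algorithm with an optimal upper bound

### 4.1 Constructing an algorithm for multiclass label noise

Without anchor points, some columns of $T$ lie outside the closed range of $\eta_{\rm corr}$. They cannot be found by estimating extrema. We recover them as the common eigenvectors of a space of matrices.

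Fix a family $\mathcal B$ of $N$ measurable sets, which we call *windows*. Fix also a measurable feature map $F$ into a separable Hilbert space, with $\|F(x)\|\le1$. In each window we form the Gram matrix $G_B$ of the mean embeddings of the corrupted classes.

Non-degeneracy makes $G_B$ comparable, as a quadratic form, to $T\operatorname{diag}(\mu_i(B)^2)T^\top$. For $Z=TWT^{-1}$ this gives
$$\operatorname{tr}(Z^\top G_B^{-1}ZG_B)\ \asymp\ \sum_{i,j}W_{ij}^2\,\frac{\mu_j(B)^2}{\mu_i(B)^2}.$$
The diagonal entries of $W$ have weight one. Each off-diagonal entry has a very large weight in some window, because the corresponding pair of classes separates. So the matrices $Z$ for which this trace is always small are close to $T\operatorname{diag}(\cdot)T^{-1}$. Their eigenvectors reveal the columns of $T$.

**Algorithm 1.** Given $\delta\in(0,1)$, put $u=2\log(8N/\delta)/n$, and let $\hat\mu$ be the empirical law of $X$.

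1. For each window $B$ and label $y$, let $\hat m_{B,y}=\frac1n\sum_{l\le n}F(X_l)\mathbf 1\{X_l\in B,\tilde Y_l=y\}$. Set
$$\hat\sigma_B=3u+\sqrt{u\hat\mu(B)},\qquad\hat G_B=\big(\langle\hat m_{B,y},\hat m_{B,y'}\rangle\big)_{y,y'}+\hat\sigma_B^2I.$$
2. On $\mathbb R^{K\times K}$ with the Frobenius inner product, form the quadratic form
$$\Phi(Z)=\frac1N\sum_{B\in\mathcal B}\operatorname{tr}\big(Z^\top\hat G_B^{-1}Z\hat G_B\big).$$
Let $\lambda_1\le\dots\le\lambda_{K^2}$ be its eigenvalues, and let $V$ be the span of the first $K$ eigenvectors. Set $\hat\varepsilon=\min\{1,\lambda_{K+1}^{-1/2}\}$.
3. Draw $\lceil\log_2(2/\delta)\rceil$ independent uniform elements of the unit sphere of $V$. Keep the matrix $Z$ with the largest minimum distance between its eigenvalues.
4. Scale each eigenvector of $Z$ to have sum one, and replace it by an $\ell_1$-nearest probability vector. Arrange these vectors as the columns of $\hat T$ so as to maximise the trace. If $Z$ does not have $K$ distinct real eigenvalues, or the scaling is impossible, put $\hat T=I$.

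Empty windows add a multiple of $\|Z\|_F^2$ to $\Phi$, so they do not affect $V$. For disjoint windows, computing $\hat T$ therefore takes $O(n^2)$ kernel evaluations and $O(n^2+nK^4+K^6+K^3\log(2/\delta))$ further operations, counting eigendecomposition as cubic.

### 4.2 A spectral approach to estimating the transition matrix

The next theorem holds on an arbitrary measurable feature space, and does not use Assumptions 2–5. Define
$$\sigma_B=u+\sqrt{u\mu(B)},\qquad\Theta=\max_{i\ne j}\min_{B\in\mathcal B}\frac{\mu_i(B)+\sigma_B}{\mu_j(B)}.$$
Let $\operatorname{err}$ be the minimum of $\|\hat T\Pi-T\|_1$ over permutation matrices $\Pi$.

**Theorem 6.** *Suppose that the noise is class-conditional with an invertible matrix $T$, and put $H=\|T^{-1}\|_2$. Suppose that, for some $L\ge1$,*
$$\Big\|\sum_ia_i\int_BF\,d\mu_i\Big\|\ge\frac1L\Big(\sum_ia_i^2\mu_i(B)^2\Big)^{1/2}\qquad\text{for all }B\in\mathcal B,\ a\in\mathbb R^K.\tag{5}$$
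*Then, with probability at least $1-\delta$,*
$$\operatorname{err}\le2304\,K^6L^2H^3\sqrt N\,\Theta,\qquad\operatorname{err}\le1728\,K^8L^3H^5\,\hat\varepsilon,\qquad\hat\varepsilon\le12\,K^2LH^2\sqrt N\,\Theta.$$

**Proof.** Since $T$ is stochastic, we have $H\ge1$ and $\|T\|_2\le\sqrt K$.

*Step 1: concentration.* We use the following form of Bernstein's inequality (Smale and Zhou, 2007, Lemma 2). Let $\zeta$ be a Hilbert-space-valued random variable with $\|\zeta\|\le1$. With probability at least $1-\delta'$, the mean of $n$ independent copies differs from $\mathbb E\zeta$ by at most
$$\frac{2\log(2/\delta')}n+\sqrt{\frac{2\,\mathbb E\|\zeta\|^2\log(2/\delta')}n}.$$
Apply this with $\delta'=\delta/(4N)$ to $\mathbf 1\{X\in B\}$ and to $(F(X)\mathbf 1\{X\in B,\tilde Y=y\})_{y\in[K]}$. With probability at least $1-\delta/2$, every window satisfies
$$|\hat\mu(B)-\mu(B)|\le\sigma_B,\qquad\sum_y\|\hat m_{B,y}-\mathbb E\hat m_{B,y}\|^2\le\sigma_B^2.$$
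We work on this event. Solving the first inequality gives $\sqrt{\mu(B)}\le\sqrt{\hat\mu(B)}+2\sqrt u$ and $\sqrt{\hat\mu(B)}\le\sqrt{\mu(B)}+\sqrt u$. Hence $\sigma_B\le\hat\sigma_B\le4\sigma_B$.

*Step 2: comparison of quadratic forms.* For $v\in\mathbb R^K$, put $a=T^\top v$ and $m(a)=\sum_ia_i\int_BF\,d\mu_i$. Step 1 gives $\|\sum_yv_y\hat m_{B,y}-m(a)\|\le\hat\sigma_B|v|$. So $v^\top\hat G_Bv$ is within a factor of three of $\|m(a)\|^2+\hat\sigma_B^2|v|^2$. By (5) and the Cauchy–Schwarz inequality,
$$L^{-2}\sum_ia_i^2\mu_i(B)^2\le\|m(a)\|^2\le K\sum_ia_i^2\mu_i(B)^2.$$
Also $|a|^2/K\le|v|^2\le H^2|a|^2$. With $D_B=\operatorname{diag}(\mu_i(B)^2+\hat\sigma_B^2)$, we obtain
$$(3KL^2)^{-1}\,TD_BT^\top\preceq\hat G_B\preceq3KH^2\,TD_BT^\top.$$

The expression $\operatorname{tr}(Z^\top AZA')$ is monotone in each of the positive semidefinite matrices $A$ and $A'$. Writing $Z=TWT^{-1}$ and $\kappa=9K^2L^2H^2$, we deduce
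$$\kappa^{-1}\sum_{i,j}w_{ij}W_{ij}^2\le\Phi(Z)\le\kappa\sum_{i,j}w_{ij}W_{ij}^2,\qquad w_{ij}=\frac1N\sum_B\frac{\mu_j(B)^2+\hat\sigma_B^2}{\mu_i(B)^2+\hat\sigma_B^2}.\tag{6}$$
Here $w_{ii}=1$. Put $w_*=\min_{i\ne j}w_{ij}$. Keeping only the best window in each sum gives
$$w_*^{-1/2}\le4\sqrt N\,\Theta.\tag{7}$$

*Step 3: the spectrum of $\Phi$.* The norms $\|Z\|_F$ and $\|W\|_F$ agree within a factor $\sqrt KH$. If $W$ is diagonal, its diagonal entries are the eigenvalues of $Z$, and Schur's inequality gives $\|W\|_F\le\|Z\|_F$.

Apply the Courant–Fischer theorem and (6) to three subspaces:

- the diagonal matrices $W$;
- the diagonal matrices together with one off-diagonal entry of weight $w_*$;
- the matrices $W$ with zero diagonal.

These give, respectively,
$$\lambda_K\le\kappa,\qquad\lambda_{K+1}\le\kappa KH^2\max\{1,w_*\},\qquad\lambda_{K+1}\ge\frac{w_*}{\kappa KH^2}.\tag{8}$$
By (6) and the first of these bounds, for every unit $Z\in V$ the off-diagonal part of $W$ has Frobenius norm at most $\beta:=\kappa w_*^{-1/2}$. We shall prove that
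$$\operatorname{err}\le64K^4H\beta.\tag{9}$$
Put $\gamma=1/(2K^3H)$. Since $\operatorname{err}\le2$, we may assume that $\beta\le\gamma/(16K)$.

*Step 4: separation of eigenvalues.* For unit $Z\in V$, the diagonal of $W$ has norm at least $1/(\sqrt KH)-\beta\ge1/(2\sqrt KH)$. So the map $Z\mapsto(W_{ii})_i$ is a bijection from $V$ to $\mathbb R^K$ with all singular values at least $1/(2\sqrt KH)$. The same holds for its adjoint. Hence each functional $Z\mapsto W_{ii}-W_{jj}$, $i\ne j$, has norm at least $1/(2\sqrt KH)$.

A coordinate of a uniform point on the unit sphere of $\mathbb R^K$ lies in $[-t,t]$ with probability at most $t\sqrt K$. Take $t=K^{-5/2}$ and sum over pairs. One draw then has $\min_{i\ne j}|W_{ii}-W_{jj}|\ge\gamma$ with probability at least $1/2$. So some draw has this property with probability at least $1-\delta/2$.

Now scale the off-diagonal part of $W$ continuously from zero to its full size. By the Bauer–Fike theorem, the eigenvalues stay in the discs of radius $\beta$ about the $W_{ii}$. Each connected component of the union of these discs therefore contains as many eigenvalues as centres, and it has diameter at most $2K\beta$. Thus the minimum distance between eigenvalues differs from that between diagonal entries by at most $4K\beta$. The selected matrix consequently satisfies
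$$\min_{i\ne j}|W_{ii}-W_{jj}|\ge\gamma-8K\beta\ge\gamma/2.$$

*Step 5: eigenvectors.* For the selected matrix the discs are disjoint. Each contains exactly one eigenvalue, which is real because $W$ is real.

Let $v$ be a real unit eigenvector of $W$ for the $j$th disc, and let $v_{-j}$ omit coordinate $j$. The eigenvalue equation gives $(\gamma/2-\beta)|v_{-j}|\le\beta$. Hence
$$b:=\|v_{-j}\|_1\le4\sqrt K\beta/\gamma\le1/4,\qquad|\mathbf 1^\top v|\ge1-2b\ge1/2.$$
The corresponding eigenvector of $Z$ is $Tv$, whose entries sum to $\mathbf 1^\top v$. We have
$$\big\|Tv/(\mathbf 1^\top v)-t_j\big\|_1\le\big\|v/(\mathbf 1^\top v)-e_j\big\|_1\le4b.$$
Projection onto the simplex at most doubles this error, which proves (9).

Together with $\operatorname{err}\le2$, inequality (9) gives $\operatorname{err}\le576K^6L^2H^3\min\{1,w_*^{-1/2}\}$. The three claims now follow from (7) and (8). ∎

For instance, suppose that the windows are fixed and satisfy (5), and that each ordered pair has a window with $\mu_i(B)=0<\mu_j(B)$. Then the rate is $n^{-1/2}$.

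### 4.3 A high-probability upper bound for multiclass label noise

We now make one choice of windows and features which serves for all of $\mathcal P$. Put $R=\log^2n$, and let $h$ be the power of two in $(1/(2R),1/R]$.

The windows are the half-open dyadic cubes of side $h$ whose centres satisfy $\sqrt{\log\log n}\le|x|\le R$. The feature map has one coordinate for each dyadic cube $S$ of side at most one, namely
$$F_S(x)=\sqrt{\operatorname{side}(S)/2}\ \mathbf 1\{x\in S\}.$$
Then $\|F(x)\|=1$. Moreover, $\langle F(x),F(z)\rangle=1-2^{-m}$, where $m$ is the number of these cubes containing both points. We run Algorithm 1 with $\delta=1/n$.

For classification, we estimate each coordinate of $\eta_{\rm corr}$ by the adaptive nearest neighbour rule of Reeve and Kabán (2019, Section 4.2). We use confidence parameter $1/n$ and the metric $\rho(x,z)=|\langle x\rangle x-\langle z\rangle z|$. Let $\hat\phi(x)$ be the index of a largest coordinate of $\hat T^{-1}\hat\eta_{\rm corr}(x)$. It is chosen arbitrarily if $\hat T$ is singular.

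**Theorem 7.** *Let $\mathbb P\in\mathcal P_k$ and $n\ge n_0(k,K,d)$. With probability at least $1-1/n$,*
$$\|\hat T-T\|_1\le(\log n)^C\,\hat\varepsilon\qquad\text{and}\qquad\hat\varepsilon\le(\log n)^C\,\psi_n.$$
*If Assumption 5 also holds, then*
$$\mathbb E\,\mathcal E(\hat\phi)\le(\log n)^C\Big(n^{-\frac{1+\alpha}{2+\alpha+d}}+\psi_n^{1+\alpha}\Big).$$

Fix $\mathbb P$ as in Theorem 4, and consider the members of $\mathcal P_{k'}$ whose class densities are within a factor of two of its own. By (2) and Theorems 4 and 7, the minimax error for $T$ over this neighbourhood is $\psi_n$, up to logarithmic factors. One estimator attains all these local rates.

The first inequality also gives a confidence set for $T$ which is valid over the whole of $\mathcal P_k$. If some pair of classes fails to separate, the data reveal this through a large radius.

In the classification bound, the first term is the noise-free rate of Gadat et al. (2016) and Reeve and Kabán (2019), with smoothness and tail exponents equal to one. We do not claim that this term is sharp over $\mathcal P_k$. The second term dominates when $\psi_n\ge n^{-1/(2+\alpha+d)}$, and under (4) it then matches Theorem 4.

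The Example satisfies Assumption 5 and (4) with $\alpha=1$, because the leading class probabilities cross transversally. Since $\tau/(1+4\tau)<1/4$, its optimal excess risk in this local sense is $n^{-2\tau/(1+4\tau)+o(1)}$.

## 5. Related work

**Classification with binary label noise.** Our starting point is the finding of Reeve and Kabán (2019) that tail behaviour sets the price of unknown noise. Their bounds are worst-case over Hölder classes on metric spaces. Our Assumption 2 requires regularity of log-densities, so our results do not contain theirs when $K=2$. In return, we obtain rates at each distribution and for every $K$. Ramaswamy et al. (2016) used kernel mean embeddings to estimate a single mixture proportion. Without structural assumptions, only one-sided confidence bounds for that proportion are possible (Blanchard et al., 2010). Our two-sided sets rely on Assumption 4.

**Multiclass label noise.** Blanchard and Scott (2014) and Katz-Samuels et al. (2019) assume joint irreducibility, a limiting form of the anchor point condition. The recent finite-sample bounds of de Juan et al. (2026) contain a bias term which does not vanish without anchor points. Under sufficient scattering, volume minimisation is consistent (Li et al., 2021), and error bounds are known for related factorisation models (Chen et al., 2021; Barbarino et al., 2025). None of these results gives consistency for the Example.

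Other routes impose more structure on the class densities. Zhang et al. (2026) obtain root-$n$ rates under a correctly specified exponential tilting model, and Kanamori et al. (2026) use independence between coordinates. Theorem 4 shows that, in the Example, a root-$n$ rate cannot survive bounded departures from the parametric log-odds.

**Pairwise conditions and tail dominance.** The closest antecedent of our pairwise condition is the subset separability of Ge and Zou (2015) for non-negative matrix factorisation. For each ordered pair of components, it asks for a point which involves one component and not the other. Their algorithm intersects faces of the simplex which are properly filled with points, under a general position condition. Abdolali and Gillis (2021) also work with populated facets. In our setting no point lies on a proper face, and the relevant probabilities vanish at different speeds.

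Identification of mixtures through tail ordering goes back to Teicher (1963). Jochmans et al. (2017) develop non-parametric inference for two components from prescribed tail dominance. Our learner is not told which class dominates in which direction.

**Joint diagonalisation.** Pham and Cardoso (2001) separate uncorrelated non-stationary sources by jointly diagonalising local covariance matrices. The device of computing a near-null space of matrices, and then diagonalising a generic element, appears in Maehara and Murota (2011). Our Gram matrices need not be nearly diagonal in the true basis, since their correlations may be close to one. The form $\Phi$ is designed to need only the multiplicative comparison (6).

## 6. Conclusion

For generic regular distributions on $\mathbb R^d$, learning a $K$-class noise matrix is as hard as separating the hardest pair of classes, up to logarithmic factors. Neither anchor points nor sufficient scattering is needed. A spectral algorithm attains the rate adaptively and estimates its own accuracy. The logarithmic factors in our bounds grow with the dimension and with $k$, and their sharp form remains open.

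## Appendix A. Proof of the lower bound

The following lemma is used for both the lower and the upper bound.

**Lemma 8.** *Let Assumptions 2 and 4 hold. Take $|x|\ge k$, $0<r\le1/\langle x\rangle$ and $a\ne0$. Put $f=\sum_ia_ip_i$ and $A=\max_i|a_i|p_i(x)$. Then there is $z\in B_r(x)$ such that $f$ has constant sign and $|f|\ge r^kA/2$ on $B_{cr^{k+1}}(z)$. Here $c\le1$, so this ball lies in $B_{2r}(x)$.*

**Proof.** Assumption 4 gives $z$ with $|f(z)|\ge r^kA$. By Assumption 2 and (1), the Lipschitz constant of $f$ on $B_{2r}(x)$ is at most $C\langle x\rangle A\le CA/r$. ∎

### A.1 Proof of Theorem 4

Choose $i\ne j$ with $\psi_{ij}(n)=\psi_n$. Put $\varepsilon=\psi_n/(2k)$ and $g=\min\{\varepsilon\eta_j,\eta_i/2\}$. Define $\mathbb P'$ by
$$\eta_j'=\eta_j+g,\qquad\eta_i'=\eta_i-g,\qquad t_j'=\frac{t_j+\varepsilon t_i}{1+\varepsilon},$$
leaving $\mu$, the other class probabilities and the other columns unchanged. Clearly $1/2\le\eta_l'/\eta_l\le2$.

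*Assumptions 1–3.* We have $T'^{-1}=(I-\varepsilon(e_i-e_j)e_j^\top)T^{-1}$, so $\|T'^{-1}\|_2\le2k$. For $y\ne j$,
$$T'_{jj}-T'_{yj}\ge\frac{1/k-\varepsilon}{1+\varepsilon}\ge\frac1{3k}.$$
The function $gp=\min\{\varepsilon p_j,p_i/2\}$ satisfies $|\nabla(gp)|\le k\langle x\rangle gp$ almost everywhere. Hence Assumption 2 holds with parameter $3k$. Assumption 3 is unaffected.

*Assumption 4.* Take $|x|\ge k+1$ and $0<r\le1/\langle x\rangle$. Apply Lemma 8, with radius $r/2$, to $f=\varepsilon p_j-p_i/2$. This gives a ball $B_{r'}(z)\subset B_r(x)$ on which $f$ has constant sign, where $|z|\ge k$ and $cr^{k+1}\le r'\le1/\langle z\rangle$.

Given $a$, on this ball we have $\sum_la_lp_l'=\sum_lb_lp_l$, where $b$ differs from $a$ in at most one coordinate.

- If $f<0$, then $b_j=(1+\varepsilon)a_j-\varepsilon a_i$. Since $\varepsilon p_j<p_i$, we get $|a_j|p_j\le|b_j|p_j+|b_i|p_i$.
- If $f>0$, then $b_i=(a_i+a_j)/2$. Since $p_i<p_j$, we get $|a_i|p_i\le2|b_i|p_i+|b_j|p_j$.

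In both cases $\max_l|a_l|p_l(z)\le3\max_l|b_l|p_l(z)$. Assumption 4 for $\mathbb P$ at $(z,r')$, together with (1), now gives
$$\sup_{B_r(x)}\Big|\sum_la_lp_l'\Big|\ge cr^{k(k+1)}\max_l|a_l|p_l'(x).$$
Thus $\mathbb P'\in\mathcal P_{k'}$.

*The corrupted samples are close.* Put $\bar g=\varepsilon\eta_j-g$. Then
$$\bar g=(\varepsilon\eta_j-\eta_i/2)_+\le(2k)^{-1}(\psi_n\eta_j-\eta_i)_+.$$
Direct substitution gives $T'\eta'-T\eta=\bar g\,(t_i-t_j')$. Every entry of $T\eta$ is at least $1/k$, and $|t_i-t_j'|^2\le2$. So the Kullback–Leibler divergence between the two samples is at most
$$n\,\chi^2(\mathbb P'_{\rm corr},\mathbb P_{\rm corr})\le2kn\int\bar g^2\,d\mu\le\frac1{2k}.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Consequently, if the losses of every decision under $\mathbb P$ and $\mathbb P'$ sum to at least $D$, then one of the two expected losses is at least $D/4$.

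*Estimation.* We may take
$$D=\|T-T'\|_1=\frac{\varepsilon}{1+\varepsilon}\|t_i-t_j\|_1\ge\frac{\varepsilon}{2k}.$$

*Classification.* Put $\xi=\varepsilon/(3k)$, and consider $x$ in the set appearing in (4). There $g\ge3\xi$. Predicting $j$ costs $\Delta_j\ge\xi$ under $\mathbb P$. Predicting $y\ne j$ costs at least $\eta_j'-\eta_y'\ge g-\Delta_j\ge\xi$ under $\mathbb P'$. So we may take $D=\xi^{1+\alpha}/k$. ∎

### A.2 Proof of Theorem 3

Suppose that (3) holds, and that $\mathbb P,\mathbb P'\in\mathcal P_k$ have the same corrupted distribution. By continuity, $p_l'=\sum_jM_{lj}p_j$ everywhere, where $M=T'^{-1}T$.

Take $|x|\ge k$ and $r=1/\langle x\rangle$. Apply Assumption 4 and (1) to $\mathbb P$ with row $l$ of $M$, and to $\mathbb P'$ with row $i$ of $M^{-1}$. This gives
$$|M_{lj}|\,p_j(x)\le C\langle x\rangle^kp_l'(x),\qquad|(M^{-1})_{il}|\,p_l'(x)\le C\langle x\rangle^kp_i(x).$$
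Hence $|(M^{-1})_{il}M_{lj}|\le C\langle x\rangle^{2k}p_i(x)/p_j(x)$.

The infimum in (3) must be approached at infinity, since the ratio is positive and continuous. Therefore $(M^{-1})_{il}M_{lj}=0$ whenever $i\ne j$. Column $l$ of $M^{-1}$ is non-zero, so row $l$ of $M$ has only one non-zero entry. The columns of $M$ sum to one, so $M$ is a permutation matrix. The last part of Assumption 1 forces $M=I$.

Conversely, suppose that $p_j\le A\langle x\rangle^mp_i$ for some $i\ne j$ and constants $A,m$. For small $\varepsilon>0$, set
$$p_i'=p_i+\varepsilon p_j,\qquad p_j'=(1-\varepsilon)p_j,\qquad t_j'=\frac{t_j-\varepsilon t_i}{1-\varepsilon}.$$
This changes $T$ but not $\mathbb P_{\rm corr}$. The new matrix is stochastic, and Assumptions 1–3 hold with parameter $2k$.

We have $\sum_la_lp_l'=\sum_lb_lp_l$, where $b_j=(1-\varepsilon)a_j+\varepsilon a_i$ and $b_l=a_l$ otherwise. It follows that
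$$\max_l|a_l|p_l'(x)\le(1+A\langle x\rangle^m)\max_l|b_l|p_l(x).$$
Since $\langle x\rangle\le1/r$ in Assumption 4, that assumption holds for $\mathbb P'$ with a larger parameter. ∎

## Appendix B. Proof of the upper bound

We prove Theorem 7. Write $\ell=\log n$, and take $n$ sufficiently large throughout. Then $N\le\ell^C$ and $u\le C\ell/n$, and every window has diameter at most one.

By Assumption 2, each $\log p_i$ oscillates by at most $k(R+3)\sqrt d\,h\le C$ on a window. So each $p_i$ is constant on each window up to a bounded factor.

*Bounding $L$.* Let $B$ be a window with centre $x$. Then $|x|\ge k$, and Lemma 8 applies with $r=h/5$. The resulting ball lies in $B$, and it contains a dyadic cube $S$ of side $h'\ge ch^{k+1}$. Using only the coordinate $F_S$, we obtain
$$\Big\|\sum_ia_i\int_BF\,d\mu_i\Big\|\ge c\,(h')^{d+1/2}h^k\max_i|a_i|p_i(x).$$
Since $\mu_i(B)\le Ch^dp_i(x)$, condition (5) holds with $L\le\ell^C$.

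*The first inequality.* Theorem 6 gives $\operatorname{err}\le\ell^C\hat\varepsilon$. If $\operatorname{err}<1/k$, then each estimated column has its largest entry in the correct position. Maximising the trace then recovers the correct order. Otherwise $\|\hat T-T\|_1\le2\le2k\operatorname{err}$. The first inequality follows in both cases.

*The second inequality.* Put $r_n=\sqrt{\log\log n}+1$. For $|x|\le r_n$, Assumption 2 gives
$$\eta_i(x)/\eta_j(x)\ge k^{-1}e^{-2k(2+r_n)r_n}\ge\ell^{-C_1}$$
for some constant $C_1$. If $\psi_n\ge\ell^{-C_1}$, the claim follows from $\hat\varepsilon\le1$.

Otherwise, fix $i\ne j$ and put $t=\psi_{ij}(n)<1$. By continuity,
$$\int(t\eta_j-\eta_i)_+^2\,d\mu=1/n.$$
The integrand vanishes for $|x|\le r_n$. By Assumption 3, the region $|x|>R-1$ contributes at most $1/(2n)$. The windows cover the remaining region. Hence some window $B$ contributes at least $1/(2nN)$.

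At some point of $B$ we therefore have $p_i<tp_j$, and so $\mu_i(B)\le Ct\mu_j(B)$. Moreover, $\eta_j\le C\mu_j(B)/\mu(B)$ on $B$. Thus
$$\frac1{2nN}\le t^2\int_B\eta_j^2\,d\mu\le\frac{Ct^2\mu_j(B)^2}{\mu(B)}.$$
This gives both $\sqrt{\mu(B)/n}\le C\sqrt N\,t\mu_j(B)$ and $1/n\le CNt\mu_j(B)$. Consequently $\mu_i(B)+\sigma_B\le\ell^Ct\mu_j(B)$.

We have shown that $\Theta\le\ell^C\psi_n$. Theorem 6 now gives the second inequality.

*Classification.* We use the Lipschitz case of Theorem 2 of Reeve and Kabán (2019), which states the following. Suppose that the responses lie in $[0,1]$ and that their regression function $f$ is $A$-Lipschitz for a metric $\rho$, where $A\ge1$. Suppose that the open $\rho$-ball of radius $r<1$ about $x$ has mass at least $\omega(x)r^d$, where $0<\omega<1$. Then, for each $x$, with probability at least $1-\delta$ their estimator satisfies
$$|\hat f(x)-f(x)|\le8\sqrt2\,A^{\frac d{2+d}}\Big(\frac{\log(4n/\delta)}{n\,\omega(x)}\Big)^{\frac1{2+d}}.$$

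The map $x\mapsto\langle x\rangle x$ is a $C^1$ diffeomorphism of $\mathbb R^d$. Its Jacobian has singular values in $[\langle x\rangle,2\langle x\rangle]$. Each coordinate of $\eta_{\rm corr}$ has gradient of norm at most $2k\langle x\rangle$, so it is $2k$-Lipschitz for our metric $\rho$. The open $\rho$-ball of radius $r<1$ contains the open Euclidean ball of radius $r/(3\langle x\rangle)$. By (1), we may therefore take $\omega(x)=c\,p(x)\langle x\rangle^{-d}$.

Let $\varepsilon_n=\ell^C\psi_n$ be the bound on $\|\hat T-T\|_1$ proved above. We may assume that $\varepsilon_n$ is below a small constant, since otherwise the claim is trivial. On the event that this bound holds, $\|\hat T^{-1}\|_2\le2k$ and
$$\hat T^{-1}\hat\eta_{\rm corr}-\eta=\hat T^{-1}(\hat\eta_{\rm corr}-\eta_{\rm corr})+\hat T^{-1}(T-\hat T)\eta.$$
So for each $x$, with probability at least $1-(K+1)/n$,
$$\Delta_{\hat\phi(x)}(x)\le C_2\varepsilon_n+b(x),\qquad b(x)=C\Big(\frac{\ell}{n\,\omega(x)}\Big)^{\frac1{2+d}},$$
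where $C_2\ge2$ is a constant.

Put $\xi=\max\{2C_2\varepsilon_n,\,n^{-1/(2+\alpha+d)}\}$. Losses in $(0,\xi]$ occur only where $\operatorname{gap}\le\xi$, so they contribute at most $k\xi^{1+\alpha}$. On the event above, a loss exceeding $\xi$ is at most $2b(x)$, and hence at most $(2b(x))^{2+d}/\xi^{1+d}$.

We have $\int_{|x|\le R}\omega^{-1}d\mu\le CR^{2d}$ and $\mu(|x|>R)\le1/n$. Fubini's theorem therefore gives
$$\mathbb E\,\mathcal E(\hat\phi)\le k\xi^{1+\alpha}+\frac{\ell^C}{n\,\xi^{1+d}}+\frac{K+2}n\le\ell^C\xi^{1+\alpha}.\qquad∎$$

Assumption 5 was used only at the level $\xi$. The alternative $\mathbb P'$ of Theorem 4 changes $\operatorname{gap}$ by at most $\psi_n$, and its modulus is comparable to $\psi_n$ by (2). So the same classification bound holds at both distributions in that theorem.

## Appendix C. Proofs of non-degeneracy

### C.1 Proof of Theorem 1

Assumptions 1–3 hold for every $\mathbb P^\theta$ with parameter $3k$. It remains to check Assumption 4.

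A *stencil of level* $m\ge1$ is a sequence $z_l=y+l2^{-m}e_1$, $0\le l<K$, such that $y\in2^{-m}\mathbb Z^d$, $|y|\le2^m$, and $\Lambda$ is affine on the segment through these points. There are at most $3^d4^{md}$ stencils of level $m$.

For a fixed stencil, define the $K\times K$ matrix
$$A_{li}=\frac{p_i^\theta(z_l)}{p_i^\theta(z_0)}=c_{li}\,v_i^{\,l},\qquad c_{li}=\frac{p_i(z_l)}{p_i(z_0)},\qquad v_i=e^{\pm\theta_i2^{-m}},$$
where the sign is the slope of $\Lambda$. By Assumption 2, $c\le c_{li}\le C$. The $v_i$ are independent, with densities bounded by $2^m/\theta_0$.

Let $A^{(i)}$ be the leading principal minor of order $i$, so that $A^{(1)}=1$. Condition on $v_1,\dots,v_{i-1}$, and suppose that $A^{(i-1)}\ne0$. Then $A^{(i)}$ is a polynomial in $v_i$ of degree $i-1$, with leading coefficient $c_{i-1,i}A^{(i-1)}$.

For $\varepsilon\in(0,1)$, the probability that $v_i$ lies within $\varepsilon$ of a complex root of this polynomial is at most $2K2^m\varepsilon/\theta_0$. Outside that event, $|A^{(i)}|\ge c\,\varepsilon^{i-1}|A^{(i-1)}|$. By induction,
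$$|\det A|\ge c\,\varepsilon^{K^2}\quad\text{except with probability at most }2K^22^m\varepsilon/\theta_0.$$
Take $\varepsilon=2^{-bm}$ and sum over all stencils and levels. The total failure probability is at most $C\theta_0^{-1}\sum_{m\ge1}2^{(2d+1-b)m}$. This is below $\delta$ for sufficiently large $b$. We work on the complementary event.

Given $x$ and $0<r\le1/\langle x\rangle$, let $m$ be minimal with $2^{-m}\le r/(4K+\sqrt d)$. Take a point of $2^{-m}\mathbb Z^d$ nearest to $x$. Consider the two segments of length $(K-1)2^{-m}$ leaving it in the directions $\pm e_1$. Their union is shorter than $1/2$, so $\Lambda$ is affine on at least one of them. That segment lies in $B_r(x)$. Since $\langle x\rangle\le2^m$, it carries a stencil of level $m$.

The entries of $A$ are bounded. Cramer's rule and (1) give
$$\max_l\Big|\sum_ia_ip_i^\theta(z_l)\Big|\ge c\,|\det A|\max_i|a_i|p_i^\theta(z_0)\ge c'r^{bK^2}\max_i|a_i|p_i^\theta(x),$$
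where $c'$ also depends on $b$. This is Assumption 4. ∎

### C.2 Proof of Proposition 2

Here constants may depend on the distribution. Assumptions 2 and 3 are immediate, because the logarithmic gradient of a positive sum is a convex combination of those of its terms.

Let $f_1,\dots,f_J$ be polynomials of degree at most two with non-constant differences. We first prove the inequality of Assumption 4 for the functions $e^{f_i}$.

Choose a unit vector $v$ at which the top-degree homogeneous part of every $f_i-f_j$, $i\ne j$, is non-zero. Put $g_i(t)=f_i(x+tv)-f_i(x)$. The coefficients of $g_i$ are $O(\langle x\rangle)$. Each $g_i'-g_j'$ is a non-zero polynomial of degree at most one, whose degree and leading coefficient do not depend on $x$.

Let $\mathcal D_j=d/dt-g_j'$. For a polynomial $P$,
$$\mathcal D_j(Pe^{g_i})=\big(P'+(g_i'-g_j')P\big)e^{g_i}.$$
For $i=j$ this differentiates $P$. For $i\ne j$ it raises the degree by at most one, and multiplies the leading coefficient by a non-zero constant independent of $x$.

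Consider $G=\sum_ia_ie^{g_i}$ with $\max_i|a_i|=1$. After relabelling, $|a_1|=1$. For $j=2,\dots,J$ in turn, apply $\mathcal D_j$ exactly $2^{j-2}$ times. Before stage $j$, the polynomial multiplying $e^{g_j}$ has degree less than $2^{j-2}$, so this stage removes it.

What remains is $a_1Pe^{g_1}$, where the degree and the non-zero leading coefficient of $P$ do not depend on $x$. Apply $\mathcal D_1$ a further $\deg P$ times and evaluate at zero. The total order is at most $q=2^J$, so
$$1\le C\langle x\rangle^q\max_{l\le q}|G^{(l)}(0)|.$$
For $|t|\le1/\langle x\rangle$ we also have $|G^{(q+1)}(t)|\le C\langle x\rangle^{q+1}$.

Let $r'\le r\le1/\langle x\rangle$. Taylor's theorem and the equivalence of norms on polynomials of degree at most $q$ give
$$\sup_{|t|\le r'}|G(t)|\ge c\,(r'r)^q-C\,(r'/r)^{q+1}.$$
Taking $r'$ to be a small multiple of $r^{2q+1}$ gives the lower bound $cr^{2q(q+1)}$. Absorbing the factors $e^{f_i(x)}$ into the $a_i$ proves the required inequality.

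For (a), apply this to the list of all weighted Gaussian components. Each $p_i(x)$ is at most $J$ times its largest component. For (b), note that $p_i$ equals $e^{f_i}$ times the common factor $p/\sum_le^{f_l}$. This factor varies by a bounded ratio on $B_{1/\langle x\rangle}(x)$. ∎

## Appendix D. Proof of Proposition 5

Put $I_n(t)=n\int(tp_j-p_i)_+^2/p\,dx$ and $E_0=\min_lE_l$. Substitute $x=(\log n)^{1/m}v$. Uniformly for bounded $v$, we have $p_l(x)=n^{-E_l(v)+o(1)}$. The Jacobian is $n^{o(1)}$. Since the integrand is at most $p$, the region $|v|>A$ contributes $o(1)$ to $I_n$ for a sufficiently large constant $A$.

Let $0<\nu<\nu_{ij}$. Scale a maximising direction so that $2E_i-E_0$ is slightly less than one. Then
$$E_i-E_j>\nu,\qquad2\nu+2E_j-E_0<1.$$
Both inequalities persist on a neighbourhood of this point. Hence $I_n(n^{-\nu})\to\infty$, and eventually $\psi_{ij}(n)<n^{-\nu}$.

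Now let $\nu>\nu'>\nu_{ij}$. For large $n$ and $|v|\le A$, the integrand of $I_n(n^{-\nu})$ vanishes unless $D:=E_i-E_j\ge\nu'$. This is impossible if $\nu_{ij}=0$. Otherwise put $S=2E_j-E_0\ge0$. Then
$$\frac{\nu'}{2\nu'+S}\le\frac D{2D+S}\le\nu_{ij},$$
so $2\nu+S\ge\nu'/\nu_{ij}>1$. The integrand is at most $n^{-2\nu-S+o(1)}$. Hence $I_n(n^{-\nu})\to0$, and eventually $\psi_{ij}(n)\ge n^{-\nu}$. This proves the first claim.

For a common covariance, an affine change of variables reduces to the identity covariance. Let $v$ be the unit vector from the mean of class $i$ towards that of class $j$. For $a>0$, put $t=\exp(-aD_{ij}\sqrt{2\log n})$.

The set $\{tp_j>p_i\}$ is a half-space $\{v^\top x>a\sqrt{2\log n}+O(1)\}$, whose mass is $n^{-a^2+o(1)}$. For a large constant $C$, the integrand is $n^{-a^2+o(1)}$ on the unit ball about $(a\sqrt{2\log n}+C)v$. So $I_n(t)=n^{1-a^2+o(1)}$, and the threshold is $a=1$. ∎
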